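# Which Conflicts Are Worth Resolving for Downstream ML Models?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A training tuple that violates a dependency can be repaired or dropped. We ask which conflicts should be repaired when the goal is an accurate binary classifier. We assume that labels are intact and that clean tuples come from a known master relation satisfying a set of functional dependencies (FDs). The cells exposed to error follow a known distribution, and the erroneous values are arbitrary. Let $L$ be the error of the best model in the class. For any FDs and any such distribution, we define a number $\rho(L)$ from the independent sets of a graph. When $\rho(L)<1-L$, we prove that it is exactly the least error that a method returning a model in the class can guarantee on large samples, in the worst case over master relations and classes of bounded VC dimension. It is attained by repairing some conflicts and dropping the rest. The selection takes time polynomial in the number of error patterns, and it shrinks as the model improves. For two attributes that determine each other, in the limit of rare errors, repairing beats dropping precisely when the repair is more accurate than the model. For $d\ge3$ such attributes, with large domains and independent errors of small rate $\varepsilon$, any cleaner that ignores the model class loses a factor $\varepsilon^{-\lfloor (d+1)/4\rfloor}$ in excess error. This factor is tight up to a logarithm.

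## 1 INTRODUCTION

Conflict resolution (CR) detects and fixes inconsistencies in data. CleanML [12] found that it seldom matters to downstream classifiers. Fan et al. [6] found that it can matter a great deal, and that an imperfect CR method works best when applied selectively. They analyze methods that fix an error with probability $\alpha>1/2$, and they measure them against an Oracle that fixes everything.

These findings concern whether repaired data is better than dirty data. Once a conflict has been detected, however, there is a third option: drop the tuple. Both repairing and dropping carry a risk. A wrong repair of a tuple from a large group may plant a false example in a small group. Dropping may thin out one class of that small group. Which risk is greater depends on the model.

**Example 1:** A table records a branch by three codes, each of which determines the other two. Each cell is exposed to error independently with probability 0.1. We may repair by majority vote, or drop every tuple whose codes disagree. Section 5 gives the following worst-case errors on large samples.

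| Error of the best model | Majority vote | Dropping |
|---|---|---|
| 1% | 3.9% | **1.5%** |
| 20% | **22.9%** | 27.5% |

The better choice changes at $L=2/27$. No method that returns a model in the class, iterative or otherwise, has a better guarantee than the bold entries. □

This raises several questions. How close can CR come to Oracle? Which repairs should be accepted, and how accurate must they be? Does the cleaner really need to know the model?

**Contributions & Organization.** We answer these questions for FDs with master data, under the noise model of Section 2. The study is theoretical and reports no experiments.

*(1) The limit of CR (Section 3).* For all FDs and all distributions of error patterns, we show that no method returning a model in the class can guarantee an error below $\min\{\rho(L),1-L\}$. Methods that return arbitrary classifiers can at best halve the excess over $L$.

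*(2) An optimal selection (Section 4).* When $\rho(L)<1-L$, a repair-or-drop rule attains $\rho(L)$ on large samples. The optimal rules are nested in $L$ and can be found by minimum cuts. Our algorithm needs neither the value of $L$ nor clean validation data.

*(3) Thresholds (Section 5).* For attributes that determine each other, the rule has a closed form. With two attributes and rare errors, the accuracy that a repair must exceed tends to $1-L$, rather than $1/2$. With many independently exposed attributes, the rule is a weighted supermajority vote.

*(4) The need for tailoring (Section 6).* For the latter schemas, over large domains, we determine the cost of cleaning without knowing the model class, up to a logarithmic factor. The lower bound allows the cleaner to reweight, relabel and invent tuples.

Sections 7 and 8 discuss related work and open problems. Proofs sketched in the text are given in full in Appendices A–D.

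## 2 CONFLICTS AND REPAIRS

This section defines the setting and the repair-or-drop rules.

**Preliminaries.**

*Data and models.* Let $R$ be a set of attributes, $\Sigma$ a set of FDs over $R$, and $S\subseteq R$ the attributes that models read. Write $X^+$ for the closure of $X\subseteq R$ under $\Sigma$. A *master relation* $\Omega$ is a finite relation over $R$ that satisfies $\Sigma$.

Clean examples $(x,y)$ follow a distribution $P$ on $\Omega\times\{0,1\}$. A *model* is a $\{0,1\}$-valued function of $x[S]$, with error $\mathrm{err}(h)=P(h(x)\ne y)$. As in [6], test data is clean. For a class $\mathcal M$ of models, the *clean error* is $L=\min_{h\in\mathcal M}\mathrm{err}(h)$. This is what Oracle attains on large samples.

*Noise.* A *pattern* is a set $Z\subseteq R$. Let $p$ be a distribution on patterns, with support $V$. The $n$ training examples are generated independently, each in two steps.

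1. Draw $(x,y)\sim P$ and, independently, $Z\sim p$. The cells in $Z$ are *exposed*.
2. A *noise rule*, which is any randomized function of $(x,y,Z)$, writes arbitrary values into the exposed cells. The label is not changed.

The rule may leave an exposed cell as it is. Errors can therefore concentrate on one class of one minority group, as they do in the experiments of [6]. A tuple is a *conflict* if it is not in $\Omega$.

An *instance* consists of $\Omega$, $\mathcal M$, $P$ and a noise rule. A *method* is any randomized algorithm that knows $\Sigma,S,p,\Omega,\mathcal M$ and maps the dirty sample to a classifier. *Training* means minimizing the number of mistakes over $\mathcal M$.

**The confusion graph.** Define a graph $G$ on $V$, with loops allowed, by
$$Z\sim Z' \iff S\not\subseteq \big(R\setminus(Z\cup Z')\big)^+ .$$
Thus two patterns are adjacent if the cells that both leave intact fail to determine what the model reads. Let $N(I)$ be the set of patterns adjacent to some member of $I\subseteq V$. The set $I$ is *independent* if $I\cap N(I)=\emptyset$. For nonempty independent $I$, put
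$$\rho_I(L)=\frac{L+(1-L)\,p(N(I))}{p(I)},\qquad \rho(L)=\min_I\rho_I(L).$$
If there is no such $I$, put $\rho(L)=\infty$. Note that $\rho(L)\ge L$. A set attaining the minimum is *optimal for* $L$.

**Example 2:** Let $R=\{\mathsf{zip},\mathsf{city},\mathsf{age}\}$, $\Sigma=\{\mathsf{zip}\to\mathsf{city}\}$ and $S=\{\mathsf{city},\mathsf{age}\}$. Two patterns are adjacent iff their union contains $\mathsf{age}$, or contains both $\mathsf{zip}$ and $\mathsf{city}$. An independent set may contain $\{\mathsf{zip}\}$ or $\{\mathsf{city}\}$, but not both. □

**Repair or drop.** Each nonempty independent $I$ defines a rule $\mathsf{Fix}_I$. A *candidate* for a dirty tuple $\tilde x$ is a tuple of $\Omega$ that agrees with $\tilde x$ outside some pattern in $I$. The rule keeps $\tilde x$ if $\tilde x\in\Omega$. Otherwise it replaces $\tilde x$ by its first candidate in a fixed order, and drops $\tilde x$ if there is none.

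Let $\mathrm{miss}_I(h)$ be the probability that a training example survives $\mathsf{Fix}_I$ and is then misclassified by $h$.

**Lemma 1:** *For every instance and every model $h$,*
$$p(I)\,\mathrm{err}(h)\le \mathrm{miss}_I(h)\le \mathrm{err}(h)+(1-\mathrm{err}(h))\,p(N(I)).$$

**Proof:** Let $x$ be the clean tuple, $Z$ its pattern, and $x'$ a candidate via $Z'\in I$. Then $x$ and $x'$ agree outside $Z\cup Z'$. Both lie in $\Omega$, so $x'[S]=x[S]$ unless $Z\sim Z'$.

If $Z\in I$, then $x$ is itself a candidate, and the example survives with the right $S$-values. If $Z\notin N(I)$, it is either dropped or survives with the right $S$-values. Since $Z$ is independent of $(x,y)$, the two bounds follow. □

## 3 THE LIMIT OF CONFLICT RESOLUTION

Lemma 1 suggests that training after $\mathsf{Fix}_I$ has error at most $\rho_I(L)$. A method could do much more than apply such a rule. It could use labels and frequencies, compute influence functions, or alternate cleaning with training. This section shows that none of this improves the guarantee.

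**Theorem 1:** *Fix any $R,S,\Sigma,p$ and $L\in[0,1/2)$, and let $e=\min\{\rho(L),1-L\}$. There are two instances of clean error $L$, sharing $\Omega$ and a two-model class $\mathcal M$, such that for every sample size:*

*(a) any method that returns a member of $\mathcal M$ has, on one of them, error at least $e$ with probability at least $1/2$; and*

*(b) any method, even one returning a randomized classifier outside $\mathcal M$, has expected error at least $(L+e)/2$ on one of them.* □

**Proof sketch:** We build a master relation in which every edge $Z\sim Z'$ gives an ambiguous dirty tuple. It can arise from one clean tuple through $Z$, or from another through $Z'$. The two instances exchange the errors $L$ and $e$ of the two models. They generate the same dirty data if a mass $e-L$ can be hidden in ambiguous tuples. The largest mass that can be hidden is the value of a linear program. Rounding any dual solution gives independent sets, and the definition of $\rho$ then shows that this value is at least $e-L$. □

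## 4 SELECTING THE CONFLICTS TO RESOLVE

This section computes the optimal sets and turns them into a method that matches Theorem 1(a).

**Problem.**

- *Input:* $\Sigma$, $S$, and $p$ as a list of patterns with rational probabilities.
- *Output:* A short list of independent sets.
- *Objective:* The list contains an optimal set for every $L$ with $\rho(L)<1-L$.

**Our approach.** Optimizing over independent sets is usually intractable. Here the constraint can be removed. For $\lambda\in[0,1]$ and *any* $I\subseteq V$, let
$$c_\lambda(I)=\lambda\,p(V\setminus I)+p(N(I)).$$
This charges $\lambda$ for a tuple that may be lost, and 1 for a tuple that may be wrongly repaired.

**Lemma 2:** *For $\lambda<1$, every minimizer of $c_\lambda$ is independent. If $\rho(L)<1-L$ and $\lambda=\rho(L)/(1-L)$, then the optimal sets for $L$ are exactly the nonempty minimizers of $c_\lambda$. If in addition $L>0$, then $\emptyset$ is not a minimizer.*

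**Proof:** Let $J=I\cap N(I)$. No member of $J$ is adjacent to a member of $I\setminus J$, so $N(I\setminus J)\subseteq N(I)\setminus J$. Hence $c_\lambda(I\setminus J)\le c_\lambda(I)-(1-\lambda)p(J)$, which proves the first claim.

For $\lambda=\rho(L)/(1-L)$ we have
$$(1-L)c_\lambda(I)-(\rho(L)-L)=L+(1-L)p(N(I))-\rho(L)p(I).$$
For nonempty independent $I$, the right side is nonnegative, and it vanishes iff $I$ is optimal. For $I=\emptyset$ it equals $L$. □

**Theorem 2:** *One can compute in polynomial time a chain $I_1\subset\dots\subset I_K$ of nonempty independent sets, with $K\le|V|$, that contains an optimal set for every $L$ with $\rho(L)<1-L$. If $L<L'$ both satisfy this condition, then every optimal set for $L$ is contained in every optimal set for $L'$.* □

**Proof sketch:** Minimizing $c_\lambda$ is a minimum cut problem with a monotone parameter, and its solutions are nested. □

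So the better the model, the fewer conflicts are worth resolving.

**Algorithm.** The clean error $L$ is unknown, but the left inequality of Lemma 1 lets training mistakes choose among the $I_j$. Suppose that $\mathcal M$ has VC dimension $\nu$, and let $\delta\in(0,1)$. Algorithm $\mathsf{AlgSel}$ works as follows.

1. Compute the chain, and set $\xi=\frac4n\big(\nu\ln(2n+1)+\ln(8K/\delta)\big)$.
2. For each $j$, apply $\mathsf{Fix}_{I_j}$ to the sample and train a model $h_j$ on the result.
3. Let $m_j$ be the number of training mistakes of $h_j$, divided by the original size $n$. Set $U_j=(\sqrt{m_j}+\sqrt\xi)^2/p(I_j)$.
4. Return the model $h_j$ with the smallest $U_j$, together with its cleaned dataset and the number $U=U_j$.

**Theorem 3:** *Consider any instance with $\rho(L)<1-L$, and let $I$ be an optimal set for $L$ in the chain. With probability at least $1-\delta$, the model $h$ returned by $\mathsf{AlgSel}$ satisfies*
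$$\mathrm{err}(h)\le U\le\Big(\sqrt{\rho(L)}+2\sqrt{\xi/p(I)}\Big)^2 .$$ □

**Proof sketch:** Combine Lemma 1 with a uniform relative deviation bound for the $K$ rules. □

**Analyses.** $\mathsf{AlgSel}$ trains at most $|V|$ models. The rest of its work is polynomial in $n$, $|\Omega|$ and the input above. The bound does not depend on $|\Omega|$, and it tends to $\rho(L)$ as $n\to\infty$. By Theorem 1(a), $\rho(L)$ is therefore the exact large-sample limit for methods that return a member of $\mathcal M$. The number $U$ certifies the error on clean data, although no clean data was used.

## 5 HOW ACCURATE MUST A REPAIR BE?

This section evaluates $\rho$ on *redundant schemas*, where $S=R$ and $\Sigma=\{A\to B: A,B\in R\}$. For these, $Z\sim Z'$ iff $Z\cup Z'=R$.

To compare fixed rules, we need their exact worst-case errors. The proof of Theorem 3, with $K=1$, shows that training after $\mathsf{Fix}_I$ has error at most $\rho_I(L)$ in the limit. This bound is tight.

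**Lemma 3:** *On a redundant schema, let $I$ be nonempty, independent, and closed under taking subsets within $V$. Suppose that $L\le e<\rho_I(L)$ and $L+e\le1$. Then on some instance of clean error $L$, training after $\mathsf{Fix}_I$ has error $e$ with probability tending to 1.*

**Proof:** Let $\Omega$ consist of three tuples $x_0,x_1,x_2$ that differ on every attribute. Give them masses $L$, $e$, $1-L-e$, and label them all 1. Let $\mathcal M=\{h_0,h_1\}$, where $h_i$ errs only on $x_i$. The noise rule copies $x_0$ into the exposed cells.

A tuple other than $x_0$ is repaired to $x_0$ iff its pattern is in $N(I)$. The rule outputs $x_1$ iff the clean tuple is $x_1$ and its pattern is in $I$. Hence
$$\mathrm{miss}_I(h_0)=L+(1-L)p(N(I))>e\,p(I)=\mathrm{miss}_I(h_1).$$
By the law of large numbers, training selects $h_1$ with probability tending to 1. □

**Two attributes.** Let $R=\{A,B\}$. A tuple is exposed with probability $\varepsilon\in(0,1)$. The exposed cell is $A$ with probability $\alpha\in[1/2,1)$, and $B$ otherwise. Overwriting $A$ from $B$ is then an $\alpha$-accurate repair: it is sure to restore an $\alpha$ fraction of the exposed tuples.

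**Corollary 1:** *Put $\eta=\varepsilon(1-\alpha)$. Then*
$$\rho(L)=\min\Big\{\frac{L}{1-\varepsilon},\ L+\frac{\eta}{1-\eta}\Big\},$$
*where the first term belongs to dropping and the second to repairing. If $\rho(L)<1-L$, then repairing has the smaller worst-case error iff*
$$\alpha L>(1-\varepsilon)(1-\alpha)(1-L).$$

**Proof:** The only edge is $\{A\}\sim\{B\}$. Adding $\emptyset$ to an independent set cannot hurt, and $\{\emptyset,\{A\}\}$ is at least as good as $\{\emptyset,\{B\}\}$. This leaves $\{\emptyset\}$ and $\{\emptyset,\{A\}\}$, which give the two terms. The second is smaller iff $L(1-\eta)>(1-\varepsilon)(1-\alpha)$. Substitute $1-\eta=\alpha+(1-\varepsilon)(1-\alpha)$ and apply Lemma 3. □

As $\varepsilon\to0$, the condition becomes $\alpha>1-L$: *the repair must be more accurate than the model it serves.* For instance, with $\varepsilon=0.1$ and $L=0.15$, a repair that is 80% accurate is worse than dropping. This does not conflict with the condition $\alpha>1/2$ of [6], which concerns iterated repair compared with no cleaning.

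**Many attributes.** Now let each attribute $A$ be exposed independently with probability $\varepsilon_A\in(0,1/2]$. Put $o_A=(1-\varepsilon_A)/\varepsilon_A$.

**Corollary 2:** *If $\rho(L)<1-L$, the following rule is optimal. Repair $\tilde x$ to $x\in\Omega$ if*
$$\frac{\prod_{A:\,\tilde x[A]=x[A]}o_A}{\prod_{A:\,\tilde x[A]\ne x[A]}o_A}\ \ge\ \frac{1-L}{\rho(L)},$$
*and drop $\tilde x$ if there is no such $x$.*

**Proof:** Let $\lambda=\rho(L)/(1-L)$ and $I=\{Z:\lambda p(Z)\ge p(R\setminus Z)\}$. We have $p(Z)/p(R\setminus Z)=\prod_{A\notin Z}o_A/\prod_{A\in Z}o_A$. So $I$ is closed under subsets, and it describes the stated rule.

For any $J\subseteq V$, the set $N(J)$ contains the complements of the members of $J$. If $J$ is closed under subsets, it contains nothing else. Therefore
$$c_\lambda(J)\ge\sum_{Z\notin J}\lambda p(Z)+\sum_{Z\in J}p(R\setminus Z)\ge\sum_Z\min\{\lambda p(Z),\,p(R\setminus Z)\},$$
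with equality for $J=I$. Thus $I$ minimizes $c_\lambda$ and contains every other minimizer. By Lemma 2 it is nonempty and optimal. □

Suppose that there are $d$ attributes, all with rate $\varepsilon$. The sets in Corollary 2 then have the form $J_r=\{Z:|Z|\le r\}$ with $0\le r<d/2$. Writing $\tau_j=\Pr[\mathrm{Bin}(d,\varepsilon)\ge j]$, we get
$$\rho_{J_r}(L)-L=\frac{L\tau_{r+1}+(1-L)\tau_{d-r}}{1-\tau_{r+1}} .$$
This yields Example 1. For fixed $d$, sufficiently small $\varepsilon$ and $L\le1/4$, it gives
$$\rho_{J_r}(L)-L=\Theta\big(L\varepsilon^{r+1}+\varepsilon^{d-r}\big),\qquad \rho(L)=\min_{0\le r<d/2}\rho_{J_r}(L).\tag{1}$$

**Example 3:** Take $d=5$ and $L=\varepsilon^2$. Dropping all conflicts ($r=0$) and majority vote ($r=2$) both have worst-case excess error $\Theta(\varepsilon^3)$. Repairing only the conflicts with a single dissenting cell ($r=1$) has excess error $\Theta(\varepsilon^4)$. □

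## 6 MUST CLEANING BE TAILORED TO THE MODEL?

The optimal rule depends on the model class through $L$. This section shows that no other form of cleaning avoids such a dependence.

An *oblivious cleaner* knows $\Sigma,S,p,\Omega$ and sees the whole labeled dirty sample, but does not know $\mathcal M$. It may be randomized, and it may output any finite set of labeled tuples with real weights. A model is then trained by minimizing the weighted mistakes. We consider classes of two models, with ties broken by a fair coin.

**Theorem 4:** *Take a redundant schema with $d\ge3$ attributes, each exposed independently with probability $\varepsilon\in(0,1/2]$, and let $1\le r<d/2$. For every $n$ there is a master relation $\Omega$ such that every oblivious cleaner has a two-model instance over $\Omega$ on which either*

*(a) $L=0$ and the expected error is at least $\varepsilon^{d-r}/\big(4096(1+d\ln(1/\varepsilon))\big)$; or*

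*(b) $L\le1/4$ and the expected error is at least $L+\varepsilon^r/1024$.* □

**Proof sketch:** Over a large domain, the cleaner cannot see how a class groups the tuples. We split the conflicts with $r$ dissenting cells into many small groups. For each group, there is a class for which its natural repairs are harmful. For the union of the groups, there is a class that needs those repairs. Weighted mistakes add up over groups, so no dataset serves all these classes. □

Define the *price* of an oblivious cleaner as the limit superior, as $n\to\infty$, of
$$\sup\ \frac{\mathbb E[\mathrm{err}]-L}{\rho(L)-L},$$
where the supremum is over two-model instances with $L\le1/4$. For small $\varepsilon$, the same quantity for $\mathsf{AlgSel}$ with $\delta=1/n$ is at most 1.

**Corollary 3:** *In this setting, fix $d\ge3$, let $\varepsilon$ be sufficiently small, and put $r=\lfloor(d+1)/4\rfloor$. Every oblivious cleaner has price $\Omega(\varepsilon^{-r}/\log(1/\varepsilon))$, and $\mathsf{Fix}_{J_r}$ has price $O(\varepsilon^{-r})$.*

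**Proof:** Let $q=\lceil d/2\rceil$, so that $2r\le q\le2r+1$. By (1), $\rho(0)=O(\varepsilon^d)$ and $\rho(L)-L=O(\varepsilon^q)$. Either case of Theorem 4 now gives the lower bound.

Also by (1), $\rho(L)-L=\Omega(\varepsilon^d+L\varepsilon^q)$. So the price of $\mathsf{Fix}_{J_r}$ is $O(\varepsilon^{r+1-q}+\varepsilon^{-r})=O(\varepsilon^{-r})$. □

The relation $\Omega$ in Theorem 4 grows with $n$. We make no claim for domains small enough that most tuples recur in the sample.

## 7 RELATED WORK

**Data cleaning for ML.** Fan et al. [6] select influential attributes and tuples for CR, and show that optimal selection is NP-hard. Zhen et al. [20] look for minimal sets of incomplete samples to impute. Lang et al. [11] trade the precision of weak labels against the size of the training set. Certain fixes [7] use master data to make only repairs that are sure to be right. Their analogue here is a set $I$ with $N(I)=\emptyset$.

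Our objective differs. We optimize a guarantee over all errors consistent with $p$, rather than accuracy on one validation set, and this makes selection tractable. The cost of dropping in our results is a bias that persists with unlimited data.

**Learning from corrupted data.** Kearns and Li [10] proved the barrier $\eta/(1-\eta)$ for malicious noise of rate $\eta$. Our formula has this value when $L=0$ and a whole tuple is exposed with probability $\eta$, although their adversary may also change labels. Blanc [2] studies optimal errors under such noise with randomized hypotheses. Independent exposure of cells is the contamination model of Alqallaf et al. [1].

The closest work on redundancy among attributes is by Liu et al. [13]. They bound the error of Gaussian mean estimation under coordinate-level corruption, up to constants, when the data lies in a subspace. We treat classification under arbitrary FDs and arbitrarily correlated exposure. We obtain the exact limit, and show that the best repair depends on $L$.

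**Model-agnostic cleaning.** Minchev et al. [14] introduce the price of learner-agnostic prefiltering and measure it empirically. Their lower bound concerns filters that select a subset, and it relies on learners that are inefficient for the instance. In Theorem 4 the cleaner is unrestricted, and the learner is the one that is optimal after tailored cleaning.

**Techniques.** Confusion graphs go back to Shannon [17]. Rejecting by a likelihood threshold is due to Chow [4] and Forney [8], and log-odds voting weights appear in Nitzan and Paroush [16]. Our master relation is a product of the kind used for Armstrong relations [5]. Lemma 2 and the rounding in Appendix A adapt ideas from vertex packing [15] and critical independent sets [19]. Nested minimizers and their computation are from [9, 18]. The contribution here is to show that these objects determine the downstream error exactly, over all methods that return a model in the class.

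## 8 CONCLUSION

For FDs with known master data and known exposure probabilities, we have shown the following. (1) In the range $\rho(L)<1-L$, the best large-sample guarantee for a model in the class is $\rho(L)$. (2) It is attained by selective repair, and the selection shrinks as the model improves. (3) On redundant schemas with large domains, ignoring the model can cost a power of the error rate.

Several problems remain open: (1) FDs without master data; (2) the exact limit for a given $\Omega$ and $\mathcal M$, rather than the worst case; (3) the factor of two in excess error left by Theorem 1(b); and (4) measures such as macro-averaged $F_1$.

## A PROOF OF THEOREM 1

Put $m=1-L-e\ge0$, and note that $e\ge L$.

If $G$ has no edge, then $I=V$ gives $e=L$. Let both instances have a single tuple, labeled 1 with probability $L$, no noise, and the two constant models. Every classifier has error at least $L$, as required. From now on, assume that the edge set $E$, loops included, is nonempty.

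**(1) Master relation.** For an edge $f=\{Z,Z'\}$, let
$$D_f=R\setminus\big(R\setminus(Z\cup Z')\big)^+ .$$
Then $D_f\subseteq Z\cup Z'$, the set $D_f$ meets $S$, and $R\setminus D_f$ is closed under $\Sigma$.

For $\mathbf a\in\mathbb Z_4^E$, define a tuple by $x_{\mathbf a}[A]=(a_f)_{f:\,A\in D_f}$. Let $\Omega$ be the set of these tuples. If $X\to A$ is in $\Sigma$ and $A\in D_f$, then $X$ meets $D_f$, because $R\setminus D_f$ is closed. So $x_{\mathbf a}[X]$ determines every coordinate stored in $x_{\mathbf a}[A]$, and $\Omega$ satisfies $\Sigma$.

Every $D_f$ meets $S$, so $x_{\mathbf a}[S]$ determines $\mathbf a$. Changing $a_f$ changes only the attributes in $D_f$. The *color* of $x_{\mathbf a}$ is $\sum_f a_f\in\mathbb Z_4$.

**(2) Models and clean distributions.** On colors $0,1,2,3$, let $h_0$ predict $0,1,0,1$ and let $h_1$ predict $1,0,0,1$. An example with label $y$ has

- *role* $0$ if its color is $1-y$;
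- *role* $1$ if its color is $y$;
- *role* $*$ if its color is $2+y$.

Among these examples, $h_s$ errs exactly on role $s$. A *uniform example of role $i$* has a uniform label and a uniform tuple of the corresponding color.

For $s\in\{0,1\}$, let $P_s$ mix uniform examples of roles $s$, $1-s$, $*$ with weights $L$, $e$, $m$. Under $P_s$, model $h_s$ has error $L$ and $h_{1-s}$ has error $e$.

**(3) Ambiguous tuples.** Let $f=\{Z,Z'\}$ be an edge, and let $i\ne j$ be roles. Define a distribution $\mathrm{Hyb}(i,Z;j,Z')$ as follows. Draw a uniform example $(x,y)$ of role $i$. Let $(x',y)$ be the unique example of role $j$ obtained by changing only coordinate $f$. Output, with label $y$, the tuple that equals $x'$ on $Z$ and $x$ elsewhere.

For each label, $x\mapsto x'$ is a bijection between two color classes. So $(x',y)$ is a uniform example of role $j$. The output differs from $x$ only within $Z$, and from $x'$ only within $D_f\setminus Z\subseteq Z'$.

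A noise rule can therefore produce this distribution in two ways: from a uniform example of role $i$ with pattern $Z$, or from a uniform example of role $j$ with pattern $Z'$.

**(4) Masses.** We claim that there are nonnegative functions $g,w$ on ordered adjacent pairs, with $g$ symmetric, such that
$$\sum_{Z'}\big(g(Z,Z')+w(Z,Z')\big)\le e\,p(Z),\qquad \sum_Z w(Z,Z')\le m\,p(Z')\tag{2}$$
for all $Z$ and $Z'$ respectively, and such that $\sum(g+w)=e-L$.

Solutions of (2) can be scaled down, so it suffices to show that the maximum of $\sum(g+w)$ is at least $e-L$. By LP duality, this maximum is the minimum of $\sum_Zp(Z)(e\,u_Z+m\,v_Z)$ over $u,v\ge0$ with
$$u_Z+u_{Z'}\ge2,\qquad u_Z+v_{Z'}\ge1\qquad\text{whenever }Z\sim Z'.$$
For a loop, the first constraint reads $u_Z\ge1$.

Fix such $u,v$. Draw $t$ uniformly from $(0,1)$ and let $I_t=\{Z:u_Z\le t\}$. The first constraint makes $I_t$ independent. We have $\Pr[Z\notin I_t]=\min\{u_Z,1\}$. If $Z\in N(I_t)$, then $u_Z\ge2-t$ and $v_Z\ge1-t$. Hence
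$$\Pr[Z\in N(I_t)]\le\min\{(u_Z-1)_+,\,v_Z\}.$$
Since $1-L=e+m$ and $\min\{u,1\}+(u-1)_+=u$, it follows that
$$\mathbb E\big[e\,p(V\setminus I_t)+(1-L)\,p(N(I_t))\big]\le\sum_Zp(Z)(e\,u_Z+m\,v_Z).$$

As $e\le\rho(L)$, every independent set $I$, including $\emptyset$, satisfies $e\,p(I)\le L+(1-L)p(N(I))$. The expression in brackets is thus always at least $e-L$. This proves the claim.

**(5) Noise rules.** For every ordered adjacent pair $(Z,Z')$, the two instances produce the following distributions from the indicated sources.

| Output | Mass | Source under $P_0$ | Source under $P_1$ |
|---|---|---|---|
| $\mathrm{Hyb}(1,Z;0,Z')$ | $g(Z,Z')$ | role 1, pattern $Z$ | role 0, pattern $Z'$ |
| $\mathrm{Hyb}(1,Z;*,Z')$ | $w(Z,Z')$ | role 1, pattern $Z$ | role $*$, pattern $Z'$ |
| $\mathrm{Hyb}(0,Z;*,Z')$ | $w(Z,Z')$ | role $*$, pattern $Z'$ | role 0, pattern $Z$ |

By (2) and the symmetry of $g$, each source has enough mass. The noise rule chooses what to produce at random, with probabilities that depend only on the role and the pattern. It leaves all remaining examples untouched.

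In both instances, the untouched examples are uniform within their roles. Their masses are $L$, $L$ and $m-\sum w$ for roles $0$, $1$ and $*$. So the two instances generate the same distribution of dirty examples.

**(6) Conclusion.** The output of any method has the same law in both instances. If it lies in $\mathcal M$, then for some $s$ it equals $h_{1-s}$ with probability at least $1/2$. This model has error $e$ under $P_s$, which proves (a).

The measure $P_0+P_1$ puts mass $2(L+e)$ on colors 0 and 1, and splits the mass of each such tuple equally between the labels. So the errors of any classifier under $P_0$ and $P_1$ sum to at least $L+e$. This proves (b). □

## B PROOF OF THEOREM 2

**(1) Nesting.** The function $I\mapsto p(N(I))$ is submodular. Let $\lambda<\lambda'$, and let $I$ and $I'$ minimize $c_\lambda$ and $c_{\lambda'}$. Then
$$0\le c_\lambda(I\cap I')+c_{\lambda'}(I\cup I')-c_\lambda(I)-c_{\lambda'}(I')\le(\lambda-\lambda')\,p(I\setminus I').$$
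Hence $I\subseteq I'$.

Each $\rho_I$ is increasing, so $\rho(L)/(1-L)$ is strictly increasing in $L$. The second statement of the theorem now follows from Lemma 2.

**(2) Computation.** The graph $G$ is obtained by computing attribute closures. Build a network with a left copy and a right copy of $V$, and the following arcs:

- from the source to each left $Z$, with capacity $\lambda p(Z)$;
- from left $Z$ to right $Z'$ whenever $Z\sim Z'$, with infinite capacity;
- from each right $Z'$ to the sink, with capacity $p(Z')$.

The cheapest cut whose source side has left part $I$ has value $c_\lambda(I)$. The function $\varphi(\lambda)=\min_Ic_\lambda(I)$ is concave and piecewise linear on $[0,1]$. By (1), it has at most $|V|+1$ pieces. The parametric flow algorithm of [9] finds all its breakpoints in polynomial time; it applies because only the source capacities vary, and they increase linearly in $\lambda$.

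Take a minimizer at the midpoint of each piece. Its cost is linear in $\lambda$, is at least $\varphi$, and equals $\varphi$ at the midpoint. So it is a minimizer on the whole closed piece. These sets are independent by Lemma 2 and nested by (1). Output the nonempty ones.

**(3) Optimality.** Suppose that $L>0$ and $\rho(L)<1-L$. The set chosen for a piece containing $\rho(L)/(1-L)$ is nonempty and optimal, by Lemma 2.

If $L=0$ and $\rho(0)<1$, the previous case applies to all small $L>0$. The chain is finite and each $\rho_I$ is continuous, so we may let $L\to0$. □

## C PROOF OF THEOREM 3

We use the Vapnik–Chervonenkis relative deviation bounds [3, Theorem 5.1]. Let $\mathcal F$ be a class of $\{0,1\}$-valued functions with growth function $\Pi$. Write $\mu_f$ for the mean of $f$, and $\hat\mu_f$ for its average over $n$ independent draws. Each of the two events
$$\exists f:\ \mu_f-\hat\mu_f>\sqrt{\xi\mu_f},\qquad \exists f:\ \hat\mu_f-\mu_f>\sqrt{\xi\hat\mu_f}$$
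has probability at most $4\Pi(2n)\exp(-n\xi/4)$. Outside these events, $|\sqrt{\mu_f}-\sqrt{\hat\mu_f}|\le\sqrt\xi$ for all $f$.

For each $j$, apply this to the indicators that an example survives $\mathsf{Fix}_{I_j}$ and is misclassified by $h$, for $h\in\mathcal M$. The rule is a fixed map on examples, so Sauer's lemma gives $\Pi(2n)\le(2n+1)^\nu$. By the choice of $\xi$, all $2K$ events are avoided with probability at least $1-\delta$.

In that case, Lemma 1 gives, for every $j$,
$$\mathrm{err}(h_j)\le \mathrm{miss}_{I_j}(h_j)/p(I_j)\le U_j .$$
Let $h^*\in\mathcal M$ have error $L$. The model $h_j$ makes no more training mistakes than $h^*$, so
$$\sqrt{m_j}\le\sqrt{\mathrm{miss}_{I_j}(h^*)}+\sqrt\xi\le\sqrt{p(I_j)\,\rho_{I_j}(L)}+\sqrt\xi .$$
Thus $\sqrt{U_j}\le\sqrt{\rho_{I_j}(L)}+2\sqrt{\xi/p(I_j)}$. Take $I_j=I$ and use $U\le U_j$. □

## D PROOF OF THEOREM 4

Put $a=\varepsilon^r$, $b=\varepsilon^{d-r}$, $k=\lfloor a/b\rfloor\ge2$ and $\mu=b/32$. Then $a/64\le k\mu\le a/32\le1/64$. Let $H_k=\sum_{j\le k}1/j$, so that $H_k\le1+d\ln(1/\varepsilon)$. Choose a multiple $T$ of $4k+4$ so large that
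$$\gamma:=\frac{(4k+4)n^2}{T}\le\frac1{64kH_k}.$$

Let $z_i=(i,\dots,i)$ and $\Omega=\{z_0,\dots,z_T\}$. For $i\in[T]$, let $w_i$ have 0 in its first $r$ cells and $i$ in the others.

A noise rule can turn $z_i$ into $w_i$ with any probability up to $a$, by acting when the first $r$ cells are all exposed. Likewise, it can turn $z_0$ into tuples $w_i$ of its choice with any total probability up to $b$.

**(1) A reference distribution.** We use four *kinds* of example: $(z_0,1)$, *positives* $(z_i,1)$, *negatives* $(z_i,0)$ and *conflicts* $(w_i,1)$. In the last three, $i\in[T]$ is the *index*.

Partition $[T]$ into equal blocks $B_1,\dots,B_{2k},C,C'$. Call $B_{k+1},\dots,B_{2k}$ *plain*. Let $Q$ spread the following masses uniformly over the indices of each block.

| Block | Positives | Negatives | Conflicts |
|---|---|---|---|
| $B_u$, $u\le k$ | 0 | $\mu$ | $4\mu$ |
| $B_u$, $u>k$ | 0 | $\mu$ | 0 |
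| $C$ | $1/8$ | $1/8+k\mu$ | 0 |
| $C'$ | $1/8$ | 0 | 0 |

The remaining mass, $5/8-7k\mu\ge1/2$, is on $(z_0,1)$. The conflicts have total mass $4k\mu\le a/8$.

**(2) Instances.** A *test* is one of the following sets $F\subseteq[T]$:

- $F=C$;
- $F=C\cup B$, where $B=\bigcup_uB_u$;
- a *small test*, which is some $B_u$ together with $s\le k-1$ other blocks, all of them plain.

Given a test $F$, split $[T]\setminus F$ into halves $O_0$ and $O_1$. Let $h_0$ predict 1 exactly on $z_0$ and on the $z_i$ with $i\in O_1$. Let $h_F$ predict 1 on these tuples and also on the $z_i$ with $i\in F$. The class is $\{h_0,h_F\}$.

The dirty distribution $Q_F$ gives $(z_0,1)$ the same mass as $Q$ does. For each other kind, it has the same mass as $Q$ inside $F$, and the same mass outside $F$. Inside $F$, indices are uniform on $F$. Outside $F$, they are uniform on $O_0$ for negatives, and uniform on $O_1$ for positives and conflicts.

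We obtain the clean distribution by returning each conflict to a source, and we check that a noise rule can produce it from there.

- A conflict $w_i$ with $i\in O_1$ comes from $z_i$. This is feasible, since positives have mass at least $1/8$ on $O_1$ and conflicts have mass at most $a/8$.
- If $F=C\cup B$, a conflict $w_i$ with $i\in F$ also comes from $z_i$, for the same reason.
- If $F$ is small, the conflicts with index in $F$ come from $z_0$. This is feasible, since their mass is at most $4\mu\le b/2$.

Both models are right on $z_0$ and on all indices outside $F$. Their errors are as follows.

| Test | $\mathrm{err}(h_0)$ | $\mathrm{err}(h_F)$ |
|---|---|---|
| $C$ | $1/8$ | $1/8+k\mu$ |
| $C\cup B$ | $1/8+4k\mu$ | $1/8+3k\mu$ |
| small | $0$ | $(s+1)\mu$ |

In every case $L\le1/4$.

**(3) Hiding the test.** Rename the indices of the instance by a uniformly random permutation $\sigma$ of $[T]$. This leaves $\Omega$ unchanged. We claim that the laws of $(\sigma F,\sigma D)$ for $D\sim Q_F^n$ and for $D\sim Q^n$ are within total variation distance $\gamma$.

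Record, for each example, its kind and whether its index lies in $F$. This record has the same law in both experiments. Suppose that no index occurs twice in $D$. Then, given the record, $(\sigma F,\sigma D)$ is uniform over all compatible configurations with distinct indices, in both experiments. Each index has probability at most $(4k+4)/T$, so in each experiment some index repeats with probability at most $\gamma/2$. The claim follows.

Now run the cleaner once, on $\sigma D$ with $D\sim Q^n$. For $F\subseteq[T]$, let $\mathrm{adv}(F)$ be the total weight that it outputs on the positives with index in $\sigma F$, minus the total weight on the negatives with index in $\sigma F$. This is an additive function of $F$.

In the renamed instance of a test $F$, the corresponding quantity is the weighted mistakes of $h_0$ minus those of $h_F$. The cleaner does not see the class. By the claim, training in that instance therefore returns

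- $h_F$ with probability at least $\frac12(\Pr[\mathrm{adv}(F)\ge0]-\gamma)$, and
- $h_0$ with probability at least $\frac12(\Pr[\mathrm{adv}(F)\le0]-\gamma)$.

These probabilities are averages over $\sigma$. Each bound thus holds for some fixed $\sigma$, that is, for one actual instance.

**(4) The large tests.** Suppose that $\Pr[\mathrm{adv}(C)\ge0]\ge1/4$ or $\Pr[\mathrm{adv}(C\cup B)\le0]\ge1/4$. Since $\gamma\le1/8$, on some instance the worse model is returned with probability at least $1/16$. The expected excess error is then at least $k\mu/16\ge a/1024$, which is case (b).

Otherwise, by additivity, $\sum_u\mathrm{adv}(B_u)>0$ with probability at least $1/2$. Assume this from now on.

**(5) The small tests.** For $u\in[2k]$ and $0\le s\le k-1$, let $F_{u,s}$ consist of $B_u$ and $s$ other plain blocks, chosen uniformly and independently of everything else. Put $q_{u,s}=\Pr[\mathrm{adv}(F_{u,s})\ge0]$.

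Condition on any outcome of the cleaner with $\sum_u\mathrm{adv}(B_u)>0$, and let $W=\sum_u\mathrm{adv}(B_u)_+$. The negative parts of the numbers $\mathrm{adv}(B_u)$ sum to less than $W$. Over the $s$ chosen blocks, their sum therefore has expectation at most $sW/(k-1)$. By Markov's inequality, it is at most $2sW/(k-1)$ with probability at least $1/2$.

So $\mathrm{adv}(F_{u,s})\ge0$ holds with conditional probability at least $1/2$ whenever
$$0\le s\le\frac{(k-1)\,\mathrm{adv}(B_u)}{2W}.$$
For each $u$, at least $(k-1)\,\mathrm{adv}(B_u)_+/(2W)$ integers $s$ satisfy this, and all of them are at most $k-1$. Summing over $u$ gives at least $(k-1)/2$ pairs $(u,s)$. Removing the conditioning, we get
$$\sum_{u,s}q_{u,s}\ge\frac12\cdot\frac12\cdot\frac{k-1}2\ge\frac k{16}.$$

Since $\sum_{u,s}1/(s+1)=2kH_k$, some pair has $(s+1)q_{u,s}\ge1/(32H_k)$. Fix a choice of plain blocks for which $\Pr[\mathrm{adv}(F)\ge0]\ge q_{u,s}$. By (3), some instance of this small test has expected error at least
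$$\frac{(s+1)\mu\,(q_{u,s}-\gamma)}2\ \ge\ \frac\mu2\Big(\frac1{32H_k}-k\gamma\Big)\ \ge\ \frac b{4096\,H_k}.$$
Its clean error is 0, so this is case (a). □
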